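# The Critical Order of Fractional Differentiation for the Spectral Function of a Gaussian Sequence with Spectral Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostrovsky and Sirota estimate the derivative of order $\alpha<1/2$ of a Gaussian spectral function at the rate $n^{-1/2}$, assuming a strictly positive spectral density. We ask what replaces the number $1/2$ when the spectrum has gaps.

For densities of any Hölder smoothness carried by a known homogeneous set, we find the pointwise minimax risk up to constant factors, for every sample size, in terms of the Green function of the set. This gives a necessary and sufficient integral test for the rate $n^{-1/2}$.

The critical order is $1/2$ inside a band and $3/4$ at its upper edge. Where gaps accumulate it can be any number in $(1/2,1)$. The fractionally integrated periodogram does not pass $1/2$ in any of these cases.

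## 1. Notations. The question.

Statistical estimation of fractional derivatives has been studied for a signal in white noise [9], for a distribution function [14], and for a spectral function [13]. In [13] Ostrovsky and Sirota extend Ibragimov's limit theorem [11] to all orders $\alpha<1/2$, for a continuous and strictly positive spectral density.

**We drop the positivity and ask up to which order the derivative can be estimated at the rate $n^{-1/2}$.**

The answer depends on the shape of the spectrum near the given frequency. It does not depend on the smoothness of the density.

The closest statistical results known to us concern full spectra. They are the minimax bounds for the density [16] and the efficient estimation of regular functionals [10], including densities with zeros [8]. For spectra with gaps, potential theory is known to govern the prediction error [3]. We know of no earlier minimax rate at a spectral edge or at a limit point of gaps.

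Let $\eta_1,\dots,\eta_n$ be observations of a real centered stationary Gaussian sequence with
$$\mathbf E\,\eta_j\eta_k=\int_{\mathbb T}e^{i(j-k)t}f(t)\,dt,\qquad \mathbb T=\mathbb R/2\pi\mathbb Z .$$
Distances are taken modulo $2\pi$, and subsets of $\mathbb T$ are also viewed as periodic subsets of $\mathbb R$. The Riemann–Liouville derivative of $F(\lambda)=\int_0^\lambda f$ is
$$F^{(\alpha)}(\lambda)=\frac1{\Gamma(1-\alpha)}\int_0^\lambda\frac{f(t)\,dt}{(\lambda-t)^\alpha},\qquad 0\le\alpha<1. \tag{1.1}$$

Fix a closed set $E=-E\subset\mathbb T$ and a point $\lambda\in E\cap(0,\pi)$. We assume that $E$ is homogeneous in the sense of Carleson [5]: for some $\vartheta\in(0,1)$,
$$\operatorname{mes}(E\cap[t-r,t+r])\ge\vartheta r,\qquad t\in E,\ 0<r\le1. \tag{1.2}$$
The kernel in (1.1) is one-sided, so for lower bounds we also need
$$\operatorname{mes}(E\cap[\lambda-r,\lambda])\ge\vartheta r,\qquad 0<r\le\lambda. \tag{1.3}$$
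A finite union of nondegenerate arcs (bands) satisfies (1.2). It satisfies (1.3) at interior points and at upper endpoints.

For $\beta>0$, let $k=\lceil\beta\rceil-1$ and let $\|\phi\|_\beta$ be $\sup|\phi|$ plus the Hölder seminorm of order $\beta-k$ of $\phi^{(k)}$. Put $\|\phi\|_0=\sup|\phi|$. Our class of spectral densities is
$$\mathcal F_\beta(E)=\{f=\phi\,1_E:\ \phi\ge0\text{ is even and measurable},\ \|\phi\|_\beta\le1\}.$$
When $\beta>0$ we also allow $\alpha=1$, with the convention $F^{(1)}(\lambda)=\phi(\lambda)$. The minimax risk is
$$R_n=\inf_{\hat\theta}\ \sup_{f\in\mathcal F_\beta(E)}\Big(\mathbf E_f\big(\hat\theta-F^{(\alpha)}(\lambda)\big)^2\Big)^{1/2},$$
the infimum being over all estimates. In line with [13], we call the problem *well posed* if $R_n=O(n^{-1/2})$.

Let $\omega$ and $\operatorname{cap}E$ be the equilibrium measure and logarithmic capacity of $E$, regarded as a subset of the unit circle. The Green function is
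$$g(z)=2\int\log\Big|2\sin\frac{z-t}2\Big|\,d\omega(t)-2\log\operatorname{cap}E. \tag{1.4}$$
By (1.2) and Wiener's criterion, $g$ is continuous and vanishes on $E$. It is subharmonic in $\mathbb C$, and positive and harmonic off $E$. The difference $g(z)-|\operatorname{Im}z|$ is nonnegative and bounded. Every trigonometric polynomial $P$ of degree at most $m$ satisfies the Bernstein–Walsh inequality
$$|P(z)|\le e^{mg(z)}\max_E|P|. \tag{1.5}$$
For these facts see [15]. We write
$$\gamma(r)=g(\lambda+ir).$$

Positive constants $c,C$, and those implied by $\asymp$, may depend on $E,\lambda,\alpha,\beta$, but not on $n$.

## 2. Main result: the minimax risk at a given frequency.

A heuristic count suggests the answer. The sample has about $n\gamma(r)$ degrees of freedom within distance $r$ of $\lambda$. This is $nr$ inside a band, but $n\sqrt r$ at an edge. The frequencies at distance about $r$ enter (1.1) with total weight $r^{1-\alpha}$. The part of $f$ living at that scale can either be estimated, with squared error $1/(n\gamma(r))$, or ignored, with squared error $r^{2\beta}$. It remains to sum over the scales.

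**Theorem 2.1.** *Let $0\le\alpha\le1$, $\beta\ge0$ and $(\alpha,\beta)\ne(1,0)$. Under (1.2) and (1.3), for all $n\ge1$,*
$$R_n^2\ \asymp\ S^2:=\int_0^1\frac{r^{1-2\alpha}\,dr}{r^{-2\beta}+n\,g(\lambda+ir)}. \tag{2.1}$$
*The upper bound does not require (1.3), and it is attained by a quadratic form in the observations.*

**Proof.**

**1. Growth of the Green function.** By (1.4), $g(s+iy)$ is even in $y$ and strictly increasing in $|y|$. Harnack's inequality in the upper half-plane therefore gives, for real $s,t$ and with absolute constants,
$$g(s+ir)\asymp g(t+ir)\ \text{ if }|s-t|\le r,\qquad \max_{|z-t|\le r}g(z)\le C\,g(t+ir). \tag{2.2}$$
There are also $c,\kappa>0$, depending only on $\vartheta$, such that
$$c\,(R/r)^\kappa\le\frac{g(t+iR)}{g(t+ir)}\le R/r,\qquad t\in E,\ 0<r\le R. \tag{2.3}$$

The right inequality is again Harnack's. For the left one, put $g^*(r)=\max_{|z-t|\le r}g$. By periodicity, (1.2) holds for all $r>0$ with a smaller constant. The function $u=g^*(4r)-g$ is nonnegative and superharmonic in the disc $|z-t|<4r$, and it equals $g^*(4r)$ on $E$.

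In the upper half of this disc, $E\cap[t-r,t+r]$ has harmonic measure at least $c$ when seen from any point with $|z-t-ir|\le r/2$. Hence $u\ge cg^*(4r)$ at these points. Averaging over discs of radius $3r$ gives $u\ge c'g^*(4r)$ on $|z-t|\le r$. Thus $g^*(r)\le(1-c')g^*(4r)$. Iteration and (2.2) prove (2.3).

We put $a=1/\kappa$ and fix an integer $K\ge4+2a$.

**2. The local resolution.** For real $N\ge1$ and $s,t\in E$, define $r_N(t)\in(0,1]$ and $D_N$ by
$$g(t+ir_N(t))=1/N,\qquad D_N(s,t)=1+|s-t|/r_N(t).$$
Then
$$cD_N(s,t)^{-a}\le\frac{r_N(s)}{r_N(t)}\le CD_N(s,t),\qquad r_N(t)\le C(n/N)^a\,r_n(t)\ \text{ for }N\le n. \tag{2.4}$$
The last inequality follows at once from (2.3). For the first two, write $D=D_N(s,t)$ and $R=Dr_N(t)$. By (2.2) and (2.3), $c/N\le g(s+iR)\le CD/N$. Applying (2.3) at $s$ gives $cRD^{-a}\le r_N(s)\le CR$, which suffices.

Next,
$$r_n(t)\le\frac{CR}{n\gamma(R)}\qquad\text{if } t\in E,\ |t-\lambda|\le R,\ n\gamma(R)\ge1. \tag{2.5}$$
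Indeed, $g(t+iR)\asymp\gamma(R)$. If $r_n(t)\le R$, use the right inequality in (2.3). Otherwise the left one gives $n\gamma(R)\,(r_n(t)/R)^\kappa\le C$. Both factors are at least $1$, so both are bounded, and (2.5) follows.

We also need a bound in the opposite direction:
$$\int_{E\cap B}\frac{dt}{r_n(t)}\le Cn\gamma(R),\qquad B=\{t:|t-\lambda|\le R\},\ R>0. \tag{2.6}$$
For $t\in E$, subtracting $g(t)=0$ in (1.4) yields
$$\frac{g(t+iy)}y=(k_y*\omega)(t),\qquad k_y(u)=\frac1y\log\Big(1+\frac{\sinh^2(y/2)}{\sin^2(u/2)}\Big). \tag{2.7}$$
The kernel $k_y$ has integral $2\pi$ and concentrates at $0$ as $y\to0$. By (2.4), $\inf_E r_n>0$. For $y$ below this infimum, (2.3) gives $1/r_n(t)\le n\,g(t+iy)/y$. Letting $y\to0$, we bound the integral in (2.6) by $2\pi n\,\omega(B)$. Finally, (2.7) with $t=\lambda$ and $y=R$ gives $\gamma(R)\ge\omega(B)\log2$.

**3. Localized polynomials.** *For $N\ge1$ and $x\in E$ there is a trigonometric polynomial $p_{N,x}$ of degree at most $C_1N$ such that*
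$$|p_{N,x}(t)|\asymp D_N(t,x)^{-1},\qquad t\in E. \tag{2.8}$$

Put $r=r_N(x)$ and $z_0=x+ir$. Suppose that $|Q(z_0)|\le2\max_E|Q|$ for all trigonometric polynomials of degree at most $m$. We show that $m\le CN$.

By the Hahn–Banach theorem there is a complex measure $\sigma$ on $E$ with $\|\sigma\|\le2$ and $\int e^{ilt}d\sigma=e^{ilz_0}$ for $|l|\le m$. The function
$$\Psi(z)=\sin\frac{z-z_0}2\,\Big(\int\cot\frac{z-t}2\,d\sigma(t)-\cot\frac{z-z_0}2\Big)$$
is analytic off $E$, has periodic modulus, and satisfies $\Psi(z_0)=-1$. Expanding the cotangents in geometric series gives $|\Psi(z)|=O(e^{-(m+1/2)|\operatorname{Im}z|})$ as $|\operatorname{Im}z|\to\infty$.

Let $g(z)=1/(2N)$, so that $|\operatorname{Im}z|\le1/2$. By (2.2) and (2.3), $|z-s|\ge c\,r_N(s)$ for every $s\in E$. In particular $|z-x|\ge cr$. The point $s\in E$ nearest to $z$ has $|s-x|\le2|z-x|$, so (2.4) gives
$$\operatorname{dist}(z,E)\ge cr\,(|z-x|/r)^{-a}.$$
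Hence on this level set
$$|\Psi(z)|\le C\Big(1+\frac{|z-z_0|}{\operatorname{dist}(z,E)}\Big)\le C\Big(\frac{|z-x|}r\Big)^{1+a}.$$

The periodic function
$$\log|\Psi(z)|+mg(z)-(1+a)\log\Big(\frac1r\Big|\sin\frac{z-x}2\Big|\Big)$$
is subharmonic in $\{g>1/(2N)\}$ and tends to $-\infty$ as $|\operatorname{Im}z|\to\infty$. It is at most $C+m/(2N)$ on the boundary and at least $m/N$ at $z_0$. The maximum principle gives $m\le2CN$.

Consequently some $Q$ of degree at most $C_1N$ has $Q(z_0)=1$ and $\max_E|Q|\le1/2$. The trigonometric polynomial
$$p_{N,x}(t)=r\,\frac{1-Q(t)}{e^{it}-e^{iz_0}}$$
satisfies (2.8).

**4. A pointwise inequality.** *For every trigonometric polynomial $p$ of degree at most $n$,*
$$|p(x)|^2\le\frac C{r_n(x)}\int_E|p|^2\,dt,\qquad x\in E. \tag{2.9}$$

Let $P=p\,p_{n,x}^K$, which has degree at most $Cn$. Let $s$ maximize $|P|$ on $E$, and put $D=D_n(s,x)$. By (1.5) and (2.2), $|P|\le C|P(s)|$ in the disc $|z-s|\le r_n(s)$. Cauchy's estimate gives, for a small $c_1$,
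$$|P(t)|\ge|P(s)|/2\ge c|p(x)|\qquad\text{when }|t-s|\le c_1r_n(s).$$
By (2.4), after decreasing $c_1$, the points $t\in E$ of this arc also satisfy $D_n(t,x)\ge D/2$. At these points $|p(t)|\ge cD^K|p(x)|$. Now (1.2) and (2.4) give
$$\int_E|p|^2\ge cD^{2K}r_n(s)|p(x)|^2\ge c\,r_n(x)|p(x)|^2 .$$

**5. Other expressions for $S$.** Let $\rho$ solve $n\gamma(\rho)=\rho^{-2\beta}$. Since $r\le\gamma(r)\le Cr^\kappa$ for $r\le1$, we have $cn^{-a}\le\rho\le1$, and $\rho\to0$ as $n\to\infty$. For $|t|\le\pi$ put
$$d(t)=\big(\rho^2+(\cos t-\cos\lambda)^2\big)^{1/2}\asymp\rho+\big||t|-\lambda\big|,\qquad \ell(t)=\frac{d(t)}{n\gamma(d(t))}.$$
The function $d$ is smooth, even and $1$-Lipschitz, with values in $[\rho,3]$. By (2.5) and symmetry,
$$r_n(t)\le C\ell(t)\le Cd(t),\qquad t\in E. \tag{2.10}$$

Clearly $S^2\ge c/n$. The part of the integral (2.1) over $(0,\rho)$ is comparable to $\rho^{2(1-\alpha+\beta)}=\rho^{2-2\alpha}/(n\gamma(\rho))$. On $(\rho,1)$ the term $n\gamma(r)$ dominates the denominator. Since $\gamma(2r)\le2\gamma(r)$, it follows that
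$$S^2\asymp\int_\rho^6\frac{r^{1-2\alpha}\,dr}{n\gamma(r)}\asymp\int_0^\lambda d^{-2\alpha}\ell\,dt\asymp\int_{\mathbb T}d^{-2\alpha}\ell\,dt,\qquad \rho^{1-\alpha+\beta}\le CS. \tag{2.11}$$
By the left inequality in (2.3),
$$\int_{\mathbb T}d^{-2}\ell\,dt\le C\int_\rho^6\frac{dr}{r\,n\gamma(r)}\le\frac C{n\gamma(\rho)}\le C. \tag{2.12}$$

**6. A polynomial partition of unity.** For the upper bound we may assume $n$ large, since the zero estimate handles bounded $n$. For a small constant $\varepsilon_0$, chosen below, put
$$N_j=\varepsilon_0n/j^2,\qquad 1\le j\le M=\lfloor\sqrt{\varepsilon_0n}\rfloor .$$
By Vitali's lemma there is a finite set $X_j\subset E$ such that the arcs with centers $x\in X_j$ and radii $r_{N_j}(x)$ are disjoint, while their fivefold enlargements cover $E$.

Fix $t\in E$ and $T\ge1$. By (2.4), an arc whose center satisfies $D_{N_j}(t,x)\le T$ has radius at least $c\,r_{N_j}(t)/T$ and lies within $CT^{1+a}r_{N_j}(t)$ of $t$. So there are at most $CT^{2+a}$ such arcs, and
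$$\sum_{x\in X_j}D_{N_j}(t,x)^{-3-a}\le C. \tag{2.13}$$

Put $q_{j,x}=c_0\,p_{N_j,x}^K$ and $U_j=\sum_{x\in X_j}|q_{j,x}|^2$. By (2.8), (2.13) and the covering property, we can fix $c_0,\varepsilon>0$, independent of $j$ and $n$, so that $\varepsilon\le U_j\le1$ on $E$. With $V_j=\prod_{l<j}(1-U_l)$ we get
$$\sum_{j=1}^MV_jU_j=1-V_{M+1},\qquad 0\le V_j\le(1-\varepsilon)^{j-1}\ \text{ on }E. \tag{2.14}$$
The polynomials $q_{j,x}$ and $V_jq_{j,x}$ have degree at most $2KC_1\sum_jN_j$. We choose $\varepsilon_0\le1$ so that this is at most $n/4$.

**7. The estimate.** We first construct an even Lipschitz function $v$ on $\mathbb T$ such that, for all $f\in\mathcal F_\beta(E)$,
$$|v|\le Cd^{-\alpha},\qquad|v'|\le Cd^{-1-\alpha},\qquad\Big|\int_0^\pi vf\,dt-F^{(\alpha)}(\lambda)\Big|\le CS. \tag{2.15}$$
On $[0,\pi]$ let
$$v_0(t)=\frac{(\lambda-t)_+}{\Gamma(1-\alpha)\max(\rho,\lambda-t)^{1+\alpha}},$$
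with $v_0=0$ if $\alpha=1$. Then $F^{(\alpha)}(\lambda)-\int_0^\pi v_0f=\int\phi\,d\tau$, where $\tau$ is a positive measure on $[\lambda-\rho,\lambda]$ that does not depend on $\phi$ and has mass at most $C\rho^{1-\alpha}$. If $\beta=0$, take $v=v_0$.

If $\beta>0$, put $u=(t-\lambda)/\rho$ and $v=v_0+(1-|u|)_+P(u)$, where the algebraic polynomial $P$ of degree at most $k$ solves
$$\int_E(1-|u|)_+P(u)\,u^l\,dt=\int u^l\,d\tau,\qquad 0\le l\le k .$$
By (1.2) and the Remez inequality, the Gram matrix of this system is at least $c\rho$ times the identity. So the coefficients of $P$ are $O(\rho^{-\alpha})$. Taylor's formula for $\phi$ at $\lambda$ bounds the last expression in (2.15) by $C\rho^{1-\alpha+\beta}$.

In both cases we extend $v$ evenly, and (2.11) gives (2.15).

For $p(t)=\sum c_le^{ilt}$ of degree at most $n/4$, the variable $Z(p)=\sum c_l\,\eta_{l+\lceil n/2\rceil}$ is observable, and $\mathbf E\,Z(p)\overline{Z(q)}=\int_{\mathbb T}p\bar qf$. Define
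$$\hat\theta_n=\frac12\operatorname{Re}\sum_{j=1}^M\sum_{x\in X_j}v(x)\,Z(V_jq_{j,x})\,\overline{Z(q_{j,x})}. \tag{2.16}$$

**8. Bias and variance.** Let $t\in E$, $x\in X_j$ and $D=D_{N_j}(t,x)$. From (2.4), (2.10) and $|t-x|\le Dr_{N_j}(x)$ we get
$$r_{N_j}(x)\le Cj^{2a}D^a\ell(t),\qquad|t-x|\le Cj^{2a}D^{1+a}\ell(t),\qquad d(t)\le Cj^{2a}D\,d(x).$$
Consequently
$$|v(x)|\le Cj^{2a}D\,d(t)^{-\alpha},\qquad|v(x)-v(t)|\le Cj^{4a}D^{2+a}d(t)^{-1-\alpha}\ell(t). \tag{2.17}$$
For the second inequality, use the bound on $v'$ when $|t-x|\le d(t)/2$. Otherwise use the first inequality together with $1\le2|t-x|/d(t)$.

By (2.14),
$$2\,\mathbf E\hat\theta_n-\int_{\mathbb T}vf=\int_E\Big(\sum_jV_j(t)\sum_{x\in X_j}\big(v(x)-v(t)\big)|q_{j,x}(t)|^2-V_{M+1}(t)v(t)\Big)f(t)\,dt .$$
The last term contributes at most $C(1-\varepsilon)^M/\rho=O(1/n)$. In the remaining part we use (2.17) and $|q_{j,x}(t)|\le CD^{-K}$. The sum over $x$ is controlled by (2.13), and the sum over $j$ by the geometric decay of $V_j$. By (2.11) and (2.12), this part is at most
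$$C\int_{\mathbb T}d^{-1-\alpha}\ell\le C\Big(\int_{\mathbb T}d^{-2\alpha}\ell\Big)^{1/2}\Big(\int_{\mathbb T}d^{-2}\ell\Big)^{1/2}\le CS .$$
Together with (2.15), this bounds the bias by $CS$.

For the variance, put
$$A(t,s)=\sum_jV_j(t)\sum_{x\in X_j}v(x)\,q_{j,x}(t)\,\overline{q_{j,x}(s)}.$$
The Gaussian fourth-moment formula and $f\le1_E$ give $\operatorname{Var}\hat\theta_n\le\iint_{E\times E}|A|^2$. By (2.8), $\int_E|q_{j,x}|^2\le Cr_{N_j}(x)$. So for $t\in E$, the triangle inequality, (2.17) and (2.13) give
$$\|A(t,\cdot)\|_{L^2(E)}\le Cd(t)^{-\alpha}\ell(t)^{1/2}\sum_j(1-\varepsilon)^{j-1}j^{3a}\sum_{x\in X_j}D_{N_j}(t,x)^{1+a/2-K}\le Cd(t)^{-\alpha}\ell(t)^{1/2}.$$
By (2.11), $\operatorname{Var}\hat\theta_n\le CS^2$. Hence $R_n\le CS$.

**9. The lower bound.** Put
$$h=\frac{d^{-\alpha}\ell}S=\frac{d^{1-\alpha}}{S\,n\gamma(d)}.$$
By (2.11), $S^2\ge c\,r^{2-2\alpha}/(n\gamma(r))$ for $\rho\le r\le3$. Therefore $0\le h\le C(n\gamma(d))^{-1/2}\le C\rho^\beta$.

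Since $g$ is positive and harmonic in the upper half-plane, $|\gamma^{(l)}(r)|\le C_l\gamma(r)r^{-l}$. Also $|d^{(l)}|\le C_ld^{1-l}$. Thus $|h^{(l)}|\le C_lh\,d^{-l}\le C_l\rho^{\beta-l}$, which implies $\|h\|_\beta\le C$. For a small constant $\delta>0$, both
$$f_0=\tfrac12\,1_E\qquad\text{and}\qquad f_1=\tfrac12(1+\delta h)1_E$$
belong to $\mathcal F_\beta(E)$.

Let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis of the span of $e^{it},\dots,e^{int}$ in $L^2(E)$. By (2.9), $\sum_l|\varphi_l|^2\le C/r_n$ on $E$. Let $\mu_l\ge0$ be the eigenvalues of the compression to this span of multiplication by $h$. If $\Sigma_0,\Sigma_1$ are the two covariance matrices of the sample, then $\Sigma_0^{-1}\Sigma_1$ has eigenvalues $1+\delta\mu_l$. The Kullback–Leibler divergence of the second law from the first is therefore
$$\frac12\sum_l\big(\delta\mu_l-\log(1+\delta\mu_l)\big)\le\frac{\delta^2}4\sum_l\mu_l^2\le\frac{\delta^2}4\sum_l\int_Eh^2|\varphi_l|^2\le C\int_E\frac{h^2}{r_n}\,dt .$$
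Split $E$ into the sets where $2^j\rho\le d<2^{j+1}\rho$. By (2.6), symmetry and (2.11),
$$\int_E\frac{h^2}{r_n}\,dt\le\frac C{S^2}\sum_{j\ge0:\ 2^j\rho\le3}\frac{(2^j\rho)^{2-2\alpha}}{n\gamma(2^j\rho)}\le C.$$

When the divergence of two laws is bounded, the minimax risk is at least a constant times the difference of the two values of the functional [19, Chapter 2]. It remains to bound this difference from below.

Let $\alpha<1$. Split $[0,\lambda)$ into the intervals $[\lambda-r,\lambda-\vartheta r/2)$ with $r=\lambda(\vartheta/2)^j$, $j\ge0$. By (1.3), $E$ fills at least the fraction $\vartheta/2$ of each. On each of them $d^{-2\alpha}\ell$ varies by a bounded factor. So the difference is at least
$$\frac cS\int_{E\cap[0,\lambda]}d^{-2\alpha}\ell\,dt\ge\frac cS\int_0^\lambda d^{-2\alpha}\ell\,dt\ge cS .$$
For $\alpha=1$ the difference is $\delta h(\lambda)/2=\delta/(2Sn\gamma(\rho))$. This is at least $cS$ by (2.11) and (2.12). Hence $R_n\ge cS$. $\square$

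**Corollary 2.1.** *Under the conditions of Theorem 2.1, the problem is well posed if and only if*
$$\int_0^1\frac{r^{1-2\alpha}}{g(\lambda+ir)}\,dr<\infty. \tag{2.18}$$
*The critical order, that is, the supremum of such $\alpha$, does not depend on $\beta$ and equals*
$$\alpha^*=1-\frac12\limsup_{r\to0}\frac{\log g(\lambda+ir)}{\log r}\ \in\ [1/2,1).$$

Indeed, $nS^2$ increases to the integral in (2.18). The formula for $\alpha^*$ is the root test for the dyadic pieces of this integral. Its range follows from $r\le\gamma(r)\le Cr^\kappa$.

**Corollary 2.2.** *If in addition $g(\lambda+ir)\asymp r^\nu$ for $r\le1$, then for $n\ge2$*
$$R_n\asymp\begin{cases}n^{-1/2},&\alpha<1-\nu/2,\\ (\log n/n)^{1/2},&\alpha=1-\nu/2,\\ n^{-(1-\alpha+\beta)/(2\beta+\nu)},&\alpha>1-\nu/2.\end{cases} \tag{2.19}$$
*At an interior point of $E$ we have $\nu=1$ and $\alpha^*=1/2$. If $E\cap[\lambda-\epsilon,\lambda+\epsilon]=[\lambda-\epsilon,\lambda]$ for some $\epsilon>0$, then $\nu=1/2$ and $\alpha^*=3/4$.*

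The rates follow from (2.11). A positive harmonic function in a half-disc that vanishes on the diameter grows linearly along the normal at the center, which gives $\nu=1$. At an edge, apply the same fact in the variable $\sqrt{z-\lambda}$.

**Remark 2.1.** For $\beta=0$, the edge result needs only one known gap $(\lambda,\lambda+\epsilon)$: take for $E$ the complement of this gap and its mirror image. For $\alpha=1$, (2.19) gives the classical rate $n^{-\beta/(2\beta+1)}$ inside a band. At an edge the density itself can be estimated at the faster rate $n^{-2\beta/(4\beta+1)}$.

**Remark 2.2.** The estimate of [13] replaces $f$ in (1.1) by the periodogram $J_n(t)=(2\pi n)^{-1}|\sum_l\eta_le^{ilt}|^2$. Under (1.3), with $f=1_E$ and $1/2\le\alpha<1$, its variance multiplied by $n$ tends to infinity.

To see this, note that $\operatorname{Cov}(J_n(s),J_n(t))\ge0$. So truncating the kernel $(\lambda-t)^{-\alpha}$ at a height $L$ can only decrease the variance. For bounded $u$ and $f$ one has $n\operatorname{Var}\int_0^\pi uJ_n\to2\pi\int_0^\pi u^2f^2$, see [2]. For the truncated kernel, (1.3) shows that this limit tends to infinity with $L$.

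**Remark 2.3.** Steps 3 and 4 have close relatives in approximation theory. Measuring the resolution of polynomials by level lines of the Green function goes back to Dzyadyk; for subsets of the line see [1]. A global bound for extremal polynomials on homogeneous sets is in [7]. Inequality (2.9) bounds a Christoffel function. Such bounds on an interval are in [12], and asymptotics inside bands are in [17], [18].

## 3. Spectra with a prescribed critical order.

**Theorem 3.1.** *For every $\lambda\in(0,\pi)$ and $\nu\in(0,1)$ there is a set $E$ satisfying (1.2) and (1.3) with $g(\lambda+ir)\asymp r^\nu$ for $r\le1$. Thus every number in $[1/2,1)$ is a critical order.*

**Proof.**

**1. Construction.** Let $r_j=q^j\min(\lambda,\pi-\lambda)/2$, where $q<1/16$ is chosen below. Start with $E_0=\mathbb T$. Given $E_j$, with Green function $g_j$, put $\gamma_j=g_j(\lambda+ir_j)$ and
$$E_{j+1}=\begin{cases}E_j\setminus\{t:\ r_{j+1}<\big||t|-\lambda\big|<r_j/2\},&\gamma_j<r_j^\nu,\\ E_j,&\gamma_j\ge r_j^\nu.\end{cases}$$
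Let $E=\bigcap_jE_j$.

The blocks $r_j/2\le\big||t|-\lambda\big|\le r_j$ are never removed. Also, each point $t\neq\pm\lambda$ of any of these sets lies in an arc of that set of length at least $c\big||t|-\lambda\big|$. Hence all the sets satisfy (1.2) and (1.3) with one constant $\vartheta=\vartheta(q,\lambda)$.

**2. Later gaps have a bounded effect.** Let $\tilde g$ be the Green function of $E_{j+1}$ or of $E$. We claim that, uniformly in $j$,
$$\gamma_j\le\tilde g(\lambda+ir_j)\le C\gamma_j. \tag{3.1}$$
The function $\tilde g-g_j$ is bounded and harmonic off $E_j$. On $E_j$ it is nonnegative, and it vanishes except within $r_j$ of $\pm\lambda$. By (2.2), symmetry and the maximum principle, $0\le\tilde g-g_j\le C\tilde g(\lambda+ir_j)$ everywhere. Evaluating at $\lambda+iTr_j$ and using (2.3), we get
$$cT^\kappa\,\tilde g(\lambda+ir_j)\le T\gamma_j+C\tilde g(\lambda+ir_j).$$
A large fixed $T$ gives (3.1).

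**3. The effect of one step.** Suppose no gap is removed at step $j$. The function $g_j$ vanishes on $[\lambda-r_j,\lambda+r_j]$ and, by (2.2), is at most $C\gamma_j$ on the half-disc above it. Therefore
$$q\gamma_j\le\gamma_{j+1}\le C_*q\gamma_j,$$
with an absolute constant $C_*$.

Suppose a gap is removed. Then $g_{j+1}\ge g_j$, and $g_{j+1}$ is positive and harmonic in the annulus $r_{j+1}<|z-\lambda|<r_j/2$. Since $g_{j+1}(\lambda+ir_j/4)\ge\gamma_j/4$, Harnack's inequality gives $g_{j+1}\ge c\gamma_j$ on the circle $|z-\lambda|=r_j/4$. Compare $g_{j+1}$ with a multiple of $\log(|z-\lambda|/r_{j+1})$ and evaluate at $\lambda+2ir_{j+1}$. With (2.3) and (3.1), this gives
$$\frac{c_*\gamma_j}{\log(1/q)}\le\gamma_{j+1}\le C\gamma_j,$$
with an absolute constant $c_*$.

Choose $q$ so small that $C_*q\le q^\nu\le c_*/\log(1/q)$. The ratio $\gamma_j/r_j^\nu$ then cannot decrease while it is below $1$, and cannot increase otherwise. At each step it changes by a bounded factor. So $\gamma_j\asymp r_j^\nu$, and (3.1) and (2.3) finish the proof. $\square$

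The Hölder exponents of Green functions for sets with accumulating gaps are studied in depth in [6].

## 4. Exceptional frequencies.

The frequencies at which the order $1/2$ can be passed form a null set, but its dimension can be close to one.

**Theorem 4.1.** *Let $E$ satisfy (1.2).*

*(a) For almost every $\lambda\in E\cap(0,\pi)$, the problem is well posed exactly when $\alpha<1/2$.*

*(b) Suppose that, for all small $r$, the interval $[\lambda-r,\lambda+r]$ contains an interval of length $\vartheta r$ disjoint from $E$. Then the problem at $\lambda$ is well posed for some $\alpha>1/2$ depending only on $\vartheta$.*

*(c) For every $\Delta\in(0,1)$ there are a set $E$ satisfying (1.2) and an order $\alpha>1/2$ for which the problem is well posed at every point of a subset of $E$ of Hausdorff dimension $\Delta$.*

**Proof.**

**1.** Condition (1.3) holds, with some $\vartheta$, at every density point of $E$. The kernel $k_y$ in (2.7) is even, decreases on $(0,\pi]$, and has integral $2\pi$. So $\gamma(r)/r$ is bounded by a multiple of the Hardy–Littlewood maximal function of $\omega$ at $\lambda$, which is finite almost everywhere. At such points $\gamma(r)\asymp r$, and Corollary 2.2 gives (a).

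**2.** For (b) we use an argument in the spirit of Benedicks [4]. Poisson's formula for $g(z)-\operatorname{Im}z$ gives
$$G(r):=\frac{\gamma(r)}r=1+\frac1\pi\int_{\mathbb R}\frac{g(t)\,dt}{(t-\lambda)^2+r^2}.$$
By Harnack's inequality, $g\ge c\gamma(r)$ on the middle half of the given interval of length $\vartheta r$. Hence
$$G(r/2)-G(r)\ge\frac c{r^2}\int_{\lambda-r}^{\lambda+r}g\,dt\ge c'G(r),$$
where $c'$ depends only on $\vartheta$. Iterating, we get $\gamma(r)\ge cr^\nu$ with $\nu=\nu(\vartheta)<1$. The upper bound of Theorem 2.1 then gives well-posedness for every $\alpha<1-\nu/2$.

**3.** For (c), take a symmetric self-similar Cantor set $\mathcal C\subset(0,\pi)$ of dimension $\Delta$. Add the closed middle third of each of its bounded gaps, and then add the mirror image of the result. Call this closed set $E$.

Every interval of small radius $r$ centered in $\mathcal C$ contains a whole gap of $\mathcal C$ of length at least $cr$. This gives both (1.2) and the hypothesis of (b) at all points of $\mathcal C$, with one $\vartheta$. A point of an added interval of length $L$ is within $2L$ of $\mathcal C$, so (1.2) holds there too. Now apply (b). $\square$

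## 5. Concluding remarks.

**A. Uniform norm.** By Theorem 4.1(a), no estimate has uniform risk $O(n^{-1/2})$ over $\mathcal F_\beta(E)$ when $\alpha\ge1/2$. So the range of orders in [13] is the best possible in the uniform norm, for every homogeneous spectrum.

**B. Noisy observations.** The gain needs exact gaps. Suppose independent Gaussian white noise of fixed positive variance is added. Then the orthonormal polynomials of the resulting density satisfy $\sum_l|\varphi_l|^2\le Cn$. Step 9 applies with $r$ in place of $\gamma(r)$, and the problem is again ill posed for $\alpha\ge1/2$.

**C. Unknown or non-homogeneous spectrum.** The estimate (2.16) uses $E$ and $\beta$. We have not determined whether the risk (2.1) can be attained without knowing them, or what replaces it when (1.2) fails.
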